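# The value and the rank of lowest-order moment relaxations of random polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for semidefinite programs are often tested on moment relaxations of random polynomials, which are observed to have rank-one solutions at the sizes that can be computed. We study these relaxations as the number $q$ of variables grows. Fix $d\ge2$, let $f$ have degree $2d$ and independent standard Gaussian coefficients, and consider the order-$d$ relaxation for minimizing $f$ on the unit sphere or on the cube $\{\pm q^{-1/2}\}^q$. We prove three statements, each with probability tending to one. First, the optimal value is $-(\kappa_d+o(1))q^{d/2}$, with an explicit constant; for quartics, $\kappa_2\approx0.0516$. Second, every feasible moment matrix attaining a fixed fraction of this value has rank proportional to its size $n$. Third, the top-degree block of every near-optimal solution has almost all of its trace on about $\theta_dn$ eigenvalues, where $\theta_2\approx0.627$, and no smaller constant has this property.

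## 1. Introduction

This paper concerns the random polynomial optimization problem
$$
\min_{x\in K}\ f(x)=\sum_{|\alpha|\le 2d}c_\alpha x^\alpha, \tag{POP}
$$
where $d\ge2$ is fixed and the $c_\alpha$ are independent standard Gaussians. The set $K\subset\mathbb R^q$ is either the sphere $\|x\|^2-1=0$ or the cube $x_i^2-1/q=0$, $i=1,\dots,q$.

A linear functional $L$ on polynomials of degree at most $2d$ is *feasible* if

- $L(1)=1$;
- $L(g^2)\ge0$ whenever $\deg g\le d$;
- $L(gh)=0$ whenever $\deg g\le2d-2$ and $h$ is a defining polynomial of $K$.

The lowest relaxation in Lasserre's hierarchy [18] is the semidefinite program (SDP)
$$
\rho=\min\{L(f): L\text{ feasible}\}. \tag{MOM}
$$
Its variable is the moment matrix $M(L)=(L(x^{\alpha+\alpha'}))_{|\alpha|,|\alpha'|\le d}$, of size $n=\binom{q+d}{d}$.

For $d=2$ and the sphere, (MOM) is a benchmark for the solvers STRIDE [27] and ManiSDP [26]. It is reported to be tight with rank-one solutions [27], and Wang and Hu [26] solve it up to $q=60$ with the Burer–Monteiro factorization $M=YY^\top$, $Y\in\mathbb R^{n\times p}$ [12]. Such methods are designed for solutions of rank much smaller than $n$; see also [15]. The general guarantees [11] do not supply this property, because (MOM) has order $n^2$ constraints in standard form.

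Low rank could survive even after tightness is lost. For first-order relaxations on the cube, rank $p$ always gives relative error $O(1/p)$ in every dimension [21]. We show that (MOM) has no such property, and we compute its value asymptotically.

**Related literature.** For random forms of degree $2d$, the order of magnitude $q^{d/2}$ of the relaxation is known from Hopkins, Shi and Steurer [16] (for quartics, up to logarithms) and Bhattiprolu, Guruswami and Lee [7]. It also appears in Blekherman's volume estimates [8]. These works do not determine the leading constant. For random quadratic objectives on the cube, the second-order relaxation asymptotically equals the eigenvalue bound [17, 22]. Concerning rank, Blekherman [9] proved that an inexact relaxation of a form has rank at least $6$ for $d=2$ and at least $3d-2$ for $d\ge3$. Bandeira and Kunisky [5] asked a related question about the rank of optimal degree-four pseudomoments in random problems.

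**Contributions.** Let $z$ have the semicircle density $\frac1{2\pi}\sqrt{4-z^2}$ on $[-2,2]$, and put
$$
N=\tfrac12\tbinom{2d}{d},\qquad \beta=1-\tfrac1N .
$$
The function $t\mapsto\mathbb E\,z(z-t)_+$ decreases strictly from $1$ to $0$ on $[-2,2]$. Let $t$ be the point where it equals $\beta$, and define
$$
m_+=\mathbb E(z-t)_+,\qquad m_-=\mathbb E(t-z)_+,\qquad \theta_d=\mathbb P(z>t),
$$
$$
\nu_d=\sqrt{(N-1)\,m_-/m_+},\qquad \kappa_d=\frac{\sqrt{d!}}{(2d)!}\,\nu_d .
$$
For $d=2$ one finds $t\approx-0.4007$, $\theta_2\approx0.6267$, $\nu_2\approx0.8761$ and $\kappa_2\approx0.0516$. For both choices of $K$, we prove the following as $q\to\infty$.

- The ratio $\rho/q^{d/2}$ converges in probability to $-\kappa_d$ (Theorem 5.1).
- With high probability, attaining a fixed fraction $\eta$ of $\rho$ requires rank at least $c\eta^4n$. The bound is stable under small eigenvalues (Theorem 6.1 and Corollary 6.2).
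- The largest numerical rank of the top-degree block of a near-optimal solution is asymptotically $\theta_dn$, in the sense of Theorem 6.3.

Several ingredients have precedents.

1. Our matrices are graph matrices [1], and bounding them by flattenings of their coefficients follows [6].
2. The description of semicircular variables by creation operators is Voiculescu's [25]. Semicircular limits of partial transposes go back to Aubrun [3].
3. The classification of diagrams by channels is that of the parquet equations [13].
4. Our iteration is modelled on those of Bolthausen [10] and of Ma and Ping [19]. Truncated semicircle laws were predicted for a different random SDP in [20].

To our recollection, the recent preprints [14, 23] iterate Chebyshev polynomials of graph matrices for ellipsoid fitting and for the Lovász theta function. We have not consulted them, and claim no priority for that general strategy.

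Section 2 reduces the problem to the multilinear part of $f$. Sections 3 and 4 develop the diagrams and their random matrices. The value is computed in Section 5, the rank is treated in Section 6, and Section 7 lists what remains open.

## 2. Notation and preliminaries

We write $[q]=\{1,\dots,q\}$, $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one as $q\to\infty$. Unless stated otherwise, constants $c,C>0$ depend only on $d$.

A tensor in $(\mathbb R^q)^{\otimes2d}$ is viewed as a $q^d\times q^d$ matrix, and $\mathcal P$ denotes the average over all permutations of its $2d$ indices. For feasible $L$, the *top-degree block* is
$$
X(L)=L\big(x^{\otimes d}(x^{\otimes d})^\top\big).
$$
It satisfies
$$
X(L)\succeq0,\quad \operatorname{Tr}X(L)=1,\quad \mathcal PX(L)=X(L),\quad \operatorname{rank}X(L)\le\operatorname{rank}M(L).
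$$
Also $\operatorname{Tr}M(L)\le\sum_{k\le d}L(\|x\|^{2k})=d+1$, so the vector $(L(x^\alpha))_\alpha$ has norm at most $d+1$.

A functional that is feasible for the cube is feasible for the sphere. We therefore prove all bounds for the sphere and make all constructions for the cube.

We use Gaussian concentration, the Sudakov–Fernique inequality, and the bound $\mathbb E\|A\|_{\rm op}^2\le C(k+l)$ for a standard Gaussian $k\times l$ matrix [24]. Two further results are needed.

- The Araki–Yamagami inequality [2]: for matrices $A,B$ of the same shape,
$$
\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|\le\sqrt2\,\|A-B\|. \tag{2.1}
$$
- The bound of Bandeira, Boedihardjo and van Handel [4]: let $B$ be an $m\times m$ matrix with centered jointly Gaussian entries. Put $\sigma^2=\max\{\|\mathbb EBB^\top\|_{\rm op},\|\mathbb EB^\top B\|_{\rm op}\}$, and let $v^2$ be the operator norm of the covariance matrix of the entries. Then
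$$
\mathbb E\|B\|_{\rm op}\le C\big(\sigma+v\log^{3/2}(2m)\big). \tag{2.2}
$$

**Lemma 2.1.** *Let $1\le p\le q^d$ and let $\gamma_1,\dots,\gamma_p$ be independent standard Gaussian vectors in $\mathbb R^{q^d}$. Then*
$$
\mathbb E\sup_{L\text{ feasible}}\ \sum_{j=1}^p\gamma_j^\top X(L)\gamma_j\le C\sqrt{p+q}\;q^{d/2}.
$$

*Proof.* Put $k=\lfloor d/2\rfloor$ and $l=\lceil d/2\rceil$, and reshape $\gamma_j$ into a $q^k\times q^l$ matrix $A_j$. Then
$$
\langle\gamma_j,x^{\otimes d}\rangle^2=(x^{\otimes d})^\top(A_j\otimes A_j^\top)x^{\otimes d},
$$
and this polynomial has mean $\|x\|^{2d}$. So the supremum is at most
$$
p+\Big\|\sum_j\big(A_j\otimes A_j^\top-\mathbb E\,A_j\otimes A_j^\top\big)\Big\|_{\r op}.
$$
Replace the means by independent copies $A_j'$, using Jensen's inequality, and rotate $(A_j,A_j')$ to $(A_j\pm A_j')/\sqrt2$. The expected norm is then at most $2\mathbb E\|B\|_{\rm op}$, where $B=\sum_jA_j\otimes A_j'^\top$.

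Given the $A_j$, the matrix $B$ is Gaussian, with
$$
\sigma^2=\max\Big\{q^k\Big\|\sum_jA_jA_j^\top\Big\|_{\rm op},\ q^l\Big\|\sum_jA_j^\top A_j\Big\|_{\rm op}\Big\},\qquad v^2=\Big\|\sum_j\gamma_j\gamma_j^\top\Big\|_{\rm op}.
$$
Thus $\mathbb E\sigma^2\le C(pq^d+q^{2l})\le C(p+q)q^d$ and $\mathbb Ev^2\le Cq^d$. Apply (2.2), and note that $p\le\sqrt p\,q^{d/2}$. ∎

Let $f_0=\sum_{|I|=2d}c_Ix^I$ be the part of $f$ consisting of the square-free monomials of degree $2d$.

**Lemma 2.2.** *W.h.p., $|L(f-f_0)|\le Cq^{d/2-1/4}$ for all feasible $L$.*

*Proof.* The supremum over $L$ is a $(d+1)$-Lipschitz function of the coefficients, so it suffices to bound its expectation. We split $f-f_0$ into three parts. In each part, every coefficient is placed in one entry of an array and the other entries are zero. By Jensen's inequality, filling the zeros with independent standard Gaussians can only increase the expected bounds.

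The terms of degree at most $2d-2$ can be written as $w^\top Bw$, where $w$ lists the monomials of degree at most $d-1$. They contribute at most $d\,\|B\|_{\rm op}$, whose mean is $O(q^{(d-1)/2})$.

The terms of degree $2d$ with a repeated variable can be written as $\sum_ix_i^2\,(x^{\otimes(d-1)})^\top B_i\,x^{\otimes(d-1)}$. They contribute at most $\max_i\|B_i\|_{\rm op}$, whose mean is again $O(q^{(d-1)/2})$.

The terms of degree $2d-1$ can be written as $\sum_{i\in[q]^{d-1}}(x^{\otimes(d-1)})_i\langle\gamma_i,x^{\otimes d}\rangle$. By Cauchy–Schwarz they contribute at most $(\sum_i\gamma_i^\top X(L)\gamma_i)^{1/2}$. Lemma 2.1 with $p=q^{d-1}$ completes the proof. ∎

From now on, $\Gamma=(\Gamma_\alpha)_{\alpha\in[q]^{2d}}$ has independent standard Gaussian entries, and we realize the coefficients of $f_0$ as
$$
c_I=-\frac1{\sqrt{(2d)!}}\sum_{\alpha\text{ an ordering of }I}\Gamma_\alpha . \tag{2.3}
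$$

## 3. An algebra of diagrams

A *diagram* $D$ has a finite nonempty set $V=V(D)$ of vertices, each with $2d$ numbered *slots*, and it has $2d$ numbered *legs*. The first $d$ legs are *left* and the others are *right*. The slots and legs are paired by a perfect matching, whose pairs are the *edges*. There are thus $d(|V|+1)$ edges.

For $S\subseteq V$, let $b(S)$ count the edges with exactly one end at a vertex of $S$. We require that no edge joins two legs, and that
$$
b(S)\ge2d\qquad\text{for all nonempty }S\subseteq V. \tag{3.1}
$$
Diagrams that differ only in the names of their vertices are identified.

By (3.1), a diagram is connected, no edge joins a vertex to itself, and no two vertices share all their edges. Since slots are numbered, an isomorphism is determined by the image of one vertex. In particular, the $d!$ diagrams $D\pi$ obtained by permuting the right legs of $D$ are distinct.

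Let $\emptyset\ne S\ne V$. Adding (3.1) for $S$ and $S^c$ shows that at least $d$ edges join $S$ to $S^c$. If exactly $d$ do, we call $\{S,S^c\}$ a *split*. Each side of a split carries exactly $d$ legs, again by (3.1). The resulting unordered partition of the legs is the *channel* of the split. There are $N$ possible channels, and the partition into left and right legs is the *standard* one. A diagram is *reducible* if it has a split in the standard channel, and *irreducible* otherwise.

For any $S\subseteq V$, let $\operatorname{cut}(S)$ count the edges that join $S\cup\{\text{right legs}\}$ to $S^c\cup\{\text{left legs}\}$. Then $\operatorname{cut}(S)\ge d$. Equality holds exactly when $S=\emptyset$, $S=V$, or $S$ is a side of a split and carries the right legs.

The product $D\circ D'$ is formed by joining the right legs of $D$, in order, to the left legs of $D'$. It satisfies (3.1), since a set meeting both factors has $b\ge4d-2d$.

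**Lemma 3.1.**

1. *All splits of a diagram have the same channel, and any two splits are nested.*
2. *If $D=D_1\circ\dots\circ D_j$ with all $D_i$ irreducible, then the sets with $\operatorname{cut}(S)=d$ are exactly*
$$
S_i=V(D_{i+1})\cup\dots\cup V(D_j),\qquad 0\le i\le j.
$$

*Proof.* (1) Take two splits $\{S,S^c\}$ and $\{T,T^c\}$. The sum of $b$ over the four intersections counts each edge at a leg once, and each edge crossing either split twice. It is therefore at most $6d<8d$, so one intersection is empty. After renaming, $S\subseteq T$. Both sets carry $d$ legs, hence the same ones.

(2) The sets $S_i$ have cut $d$. By (1), any other set with cut $d$ lies strictly between some $S_i$ and $S_{i-1}$. Its intersection with $V(D_i)$ is then a nonempty proper subset with cut $d$ in $D_i$, contradicting irreducibility. ∎

Consider finite real linear combinations of diagrams, with the inner product
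$$
\Big\langle\sum_D e_DD,\ \sum_D e'_DD\Big\rangle=d!\sum_De_De'_D
$$
and the bilinear extension of $\circ$. Permutations of the legs act isometrically, and we again write $\mathcal P$ for their average. Let $H$ be the stabilizer of the standard channel. It has index $N$, and is generated by the permutations of the left legs, those of the right legs, and the transposition $D\mapsto D^\top$.

Let $\mathcal E$ be the space of $H$-invariant combinations of irreducible diagrams. Let $G$ be the sum of the $(2d)!$ one-vertex diagrams, divided by $\sqrt{d!\,(2d)!}$. Then $G\in\mathcal E$, $\mathcal PG=G$ and $\|G\|=1$.

For $E\in\mathcal E$ and $j\ge2$, the power $E^{\circ j}$ is an $H$-invariant combination of reducible diagrams. For any $H$-invariant combination $\Phi$ of reducible diagrams, define its *crossing* by
$$
\Phi^\times=N\,\mathcal P\Phi-\Phi .
$$

**Lemma 3.2.**

1. *For $E,F\in\mathcal E$ and $i,j\ge1$, we have $\langle E^{\circ i},F^{\circ j}\rangle=\delta_{ij}\langle E,F\rangle^j$.*
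2. *For $H$-invariant combinations $\Phi,\Psi$ of reducible diagrams,*
$$
\Phi^\times\in\mathcal E,\qquad \langle\Phi^\times,G\rangle=0,\qquad \langle\Phi^\times,\Psi^\times\rangle=(N-1)\langle\Phi,\Psi\rangle .
$$

*Proof.* (1) By Lemma 3.1(2), a product of irreducible diagrams determines the number $j$ of its factors. It also determines the factors, up to the $(d!)^{j-1}$ renumberings of the joined legs. These renumberings give distinct tuples of factors, and by invariance the tuples have equal coefficients. Writing $e_D,e'_D$ for the coefficients of $E,F$, we obtain
$$
\langle E^{\circ j},F^{\circ j}\rangle=d!\,(d!)^{j-1}\Big(\sum_De_De'_D\Big)^j=\langle E,F\rangle^j .
$$

(2) The crossing is the sum of $g\Phi$ over the $N-1$ cosets $gH\ne H$. Every diagram in $g\Phi$ has a split in the channel corresponding to $gH$. By Lemma 3.1(1), these diagrams are irreducible, and different cosets have disjoint supports. All of them have at least two vertices. Finally, $N\mathcal P\Phi-\Phi$ is $H$-invariant. ∎

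## 4. Diagrams as random matrices

Label the edges of a diagram $D$ injectively by elements of $[q]$. Each vertex $u$ then reads a tuple $\alpha(u)\in[q]^{2d}$ from its slots, and the left and right legs read tuples $\mathbf i,\mathbf j\in[q]^d$. Define
$$
[D]=q^{-d|V|/2}\sum_{\text{injective labelings}}\ \prod_{u\in V}\Gamma_{\alpha(u)}\ e_{\mathbf i}e_{\mathbf j}^\top ,
$$
and extend linearly. This map commutes with permutations of the legs. The tensor $[D]$ vanishes whenever two of its $2d$ indices coincide, so $\operatorname{Tr}[D]=0$.

Let $\Pi$ be the orthogonal projector onto the symmetric tensors in $(\mathbb R^q)^{\otimes d}$ that are supported on tuples with distinct entries. Its rank is $n_0=\binom qd=(1+o(1))n$. If $E$ is $H$-invariant, then $[E]$ is a symmetric matrix and $[E]=\Pi[E]\Pi$. We take functions and eigenvalues of such matrices on the range of $\Pi$, where $\Pi$ serves as the identity.

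### 4.1. Creation operators

Let $\xi$ range over vectors in $\mathbb R^{q^d}$ whose entries are polynomials in $\Gamma$, with norm $|\xi|=(\mathbb E\|\xi\|^2)^{1/2}$. The operator $\partial_\alpha=\partial/\partial\Gamma_\alpha$ has adjoint $\partial_\alpha^*=\Gamma_\alpha-\partial_\alpha$, and
$$
\partial_\alpha\partial_{\alpha'}^*-\partial_{\alpha'}^*\partial_\alpha=\delta_{\alpha\alpha'},\qquad \sum_\alpha|\partial_\alpha\xi|^2\le(\deg\xi)\,|\xi|^2. \tag{4.1}
$$

All operators below raise the degree by an amount independent of $q$. We say that such an operator $T$ has *order $q^s$* if
$$
|T\xi|\le Ck^Cq^s|\xi|\qquad\text{for all }k\ge1\text{ and all }\xi\text{ of degree at most }k .
$$
In this section $C$ may depend on the diagrams and their coefficients, but not on $q$ or $k$. Orders multiply under composition. We write $T\approx T'$ if $T-T'$ has order $q^{-1/2}$.

**Lemma 4.1.** *Fix finitely many classes, each to be labeled by an element of $[q]$. Let*
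$$
T=\sum\partial^*_{\alpha_1}\cdots\partial^*_{\alpha_s}\,\partial_{\alpha'_1}\cdots\partial_{\alpha'_r}\otimes e_{\mathbf i}e_{\mathbf j}^\top ,
$$
*where the sum is over any set of labelings. Each entry of the* outputs *$\mathbf i,\alpha_1,\dots,\alpha_s$ and of the* inputs *$\mathbf j,\alpha'_1,\dots,\alpha'_r$ is the label of a prescribed class. Suppose that $\ell$ classes occur in neither group, and $u$ classes occur in exactly one. Then $T$ has order $q^{\ell+u/2}$.*

*Proof.* Let $B$ be the matrix whose entries count the labelings with given outputs and inputs. Write $u=u_{\rm in}+u_{\rm out}$. The row sums of $B$ are at most $q^{\ell+u_{\rm in}}$, and its column sums are at most $q^{\ell+u_{\rm out}}$. Hence $\|B\|_{\rm op}\le q^{\ell+u/2}$.

Let $\deg\xi\le k$ and $\deg\zeta\le k+s$. Moving the $\partial^*$ onto $\zeta$ and using (4.1) gives
$$
\langle\zeta,T\xi\rangle\le\|B\|_{\rm op}(k+s)^{(r+s)/2}|\zeta||\xi| .
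$$
Take $\zeta=T\xi$. ∎

For $S\subseteq V(D)$, define $D_S$ like $[D]$, but with $\Gamma_{\alpha(u)}$ replaced by $\partial_{\alpha(u)}$ for $u\in S$ and by $\partial^*_{\alpha(u)}$ for $u\notin S$. Distinct vertices read distinct tuples, so these factors commute and $[D]=\sum_SD_S$.

Apply Lemma 4.1 with the edges as classes. Here $\ell=0$ and $u=d(|V|+1)-\operatorname{cut}(S)$, so
$$
D_S\text{ has order }q^{(d-\operatorname{cut}(S))/2}. \tag{4.2}
$$
Put $\Lambda(D)=D_\emptyset$ and extend linearly. Then $\Lambda(D)$ and $\Lambda(D^\top)^*=D_V$ have order $1$.

**Lemma 4.2.** *Let $E,F\in\mathcal E$ and $j\ge1$. Then*
$$
[E^{\circ j}]\approx\sum_{i=0}^j\Lambda(E)^i\big(\Lambda(E)^*\big)^{j-i}, \tag{4.3}
$$
$$
\Lambda(E)^*\Lambda(F)\approx\langle E,F\rangle\,\Pi. \tag{4.4}
$$

*Proof of* (4.3). Let $D=D_1\circ\dots\circ D_j$ have irreducible factors. By (4.2) and Lemma 3.1(2), $[D]\approx\sum_{i=0}^jD_{S_i}$. The operator
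$$
\Lambda(D_1)\cdots\Lambda(D_i)\,\Lambda(D_{i+1}^\top)^*\cdots\Lambda(D_j^\top)^*
$$
is given by the same sum as $D_{S_i}$, except that labelings need only be injective on each factor.

In each additional labeling, two edges that do not belong to a common factor receive the same label. The $d$ edges counted by $\operatorname{cut}(S_i)$ do belong to a common factor. So at least one of the two edges occurs in only one of the groups of Lemma 4.1, and merging the two edges into one class lowers $u$ by at least one. There are boundedly many pairs of edges, so the additional terms have order $q^{-1/2}$. Summing with the coefficients of $E=E^\top$ gives (4.3).

*Proof of* (4.4). Let $D,D'$ be irreducible, with $v$ and $v'$ vertices. In $\Lambda(D)^*\Lambda(D')$, the left legs of the two diagrams are identified in order. Use (4.1) to move every $\partial$ to the right of every $\partial^*$. This gives one term for each bijection $\mu:S\to S'$ between subsets $S\subseteq V(D)$ and $S'\subseteq V(D')$. In that term, the slots of $u\in S$ are identified in order with those of $\mu(u)$.

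The slots and legs that remain unidentified are of two kinds.

- The inputs are the slots of $V(D)\setminus S$ and the right legs of $D'$.
- The outputs are the slots of $V(D')\setminus S'$ and the right legs of $D$.

The identifications link the edges into paths and cycles, which we take as classes. By injectivity, the term vanishes unless each class contains at most one edge of each diagram. We assume this from now on.

Put $r=|S|$. There are $d(v+v'-2r+1)$ paths. Let $\chi$ of them join an input to an output, and let $\ell$ be the number of cycles. By Lemma 4.1, the term has order $q^\omega$, where
$$
\omega=\ell-dr+\frac{d-\chi}2 .
$$
If $r=0$, then $\ell=0$ and $\chi=3d$, so $\omega<0$.

Now let $r\ge1$, and let $h\le d$ be the number of left legs of $D$ attached to $S$. Every cycle contains an edge of $D$ that either lies inside $S$ or joins $S$ to a left leg. There are $dr-b(S)/2$ edges inside $S$. Therefore
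$$
\omega\le h-\frac{b(S)}2+\frac{d-\chi}{2}. \tag{4.5}
$$

We claim that $\chi\ge d$. If $S=V(D)$, the only inputs are the $d$ right legs of $D'$. A path joining two of them would contain two edges of $D'$, so each of them is joined to an output.

If $S\ne V(D)$, then at least $2d$ edges of $D$ leave $V(D)\setminus S$, and each starts a path. None of these paths ends in $V(D)\setminus S$, since it would then contain a second edge of $D$. At most $d$ of them end at right legs of $D'$. So at least $d$ end at outputs, which proves the claim.

By (3.1) and (4.5), $\omega\le-1/2$ unless $h=d$ and $b(S)=2d$. In the latter case $S=V(D)$, because otherwise $\{S,S^c\}$ would be a split in the standard channel. Exchanging the roles of $D$ and $D'$ gives $S'=V(D')$ as well.

Since each class contains at most one edge of each diagram, $\mu$ now preserves all edges between vertices and all attachments of left legs. Thus $D'=D\pi$ for some $\pi$, and $\mu$ is unique. Conversely, if $D'=D\pi$, this term equals $(1+O(1/q))P_\pi$, where $P_\pi$ is the corresponding permutation operator on tuples with distinct entries. Indeed, $dv$ labels are summed over, which cancels the factor $q^{-dv}$.

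Finally, sum with the coefficients $e_D,e'_{D'}$ of $E,F$. Since $e'_{D\pi}=e'_D$ and $\sum_\pi P_\pi=d!\,\Pi$, we obtain (4.4). ∎

### 4.2. Convergence in operator norm

Define $U_0=1$, $U_1=z$ and $U_{j+1}=zU_j-U_{j-1}$. These Chebyshev polynomials are orthonormal for the semicircle law. Below, $o(1)$ denotes a quantity tending to zero in probability.

**Proposition 4.3.** *Fix $E,F\in\mathcal E$.*

1. *$\|[E]\|_{\rm op}\le2\|E\|+o(1)$.*
2. *If $\|E\|=1$, then $\|[E^{\circ j}]-U_j([E])\|_{\rm op}=o(1)$ for each $j\ge1$, and the empirical eigenvalue distribution of $[E]$ converges in probability to the semicircle law.*
3. *$\langle[E],[F]\rangle/n_0=\langle E,F\rangle+o(1)$.*

*Proof.* Let $W$ be a symmetric matrix whose entries are polynomials in $\Gamma$ of degree at most $v$, and put $k=\lceil\log^2q\rceil$. If $|W\xi|\le w|\xi|$ whenever $\deg\xi\le kv$, then
$$
\mathbb E\operatorname{Tr}W^{2k}=\sum_{\mathbf i}|W^ke_{\mathbf i}|^2\le q^dw^{2k}.
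$$
By Markov's inequality, $\|W\|_{\rm op}\le(1+o(1))w$.

Write $\Lambda=\Lambda(E)$. By (4.4), $\Lambda$ has norm at most $\|E\|+o(1)$ on vectors of degree $O(\log^2q)$. So does $\Lambda^*$, because it does not raise degrees and $|\Lambda^*\xi|^2=\langle\xi,\Lambda\Lambda^*\xi\rangle$. Since $[E]\approx\Lambda+\Lambda^*$, part (1) follows.

Now let $\|E\|=1$. Denote the right side of (4.3) by $W_j$, and put $W_0=\Pi$. The relation $\Lambda^*\Lambda\approx\Pi$ gives
$$
(\Lambda+\Lambda^*)W_j\approx W_{j+1}+W_{j-1}.
$$
By induction, $U_j([E])\approx W_j\approx[E^{\circ j}]$. The first paragraph turns this into the norm estimate in (2).

As $\operatorname{Tr}[E^{\circ j}]=0$, we get $\operatorname{Tr}U_j([E])/n_0=o(1)$ for every $j\ge1$. Thus all moments converge to those of the semicircle law. Convergence of the second moment and polarization give (3). ∎

## 5. The optimal value

**Theorem 5.1.** *Fix $d\ge2$ and let $K$ be the sphere or the cube. As $q\to\infty$, the value of* (MOM) *for the Gaussian objective in* (POP) *satisfies*
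$$
\rho/q^{d/2}\longrightarrow-\kappa_d\qquad\text{in probability.}
$$

Put $g(L)=\langle[G],X(L)\rangle$. By (2.3), the entry of $[G]$ at an ordering of $I$ is $-q^{-d/2}c_I/\sqrt{d!}$. Hence
$$
L(f_0)=-\frac{\sqrt{d!}}{(2d)!}\,q^{d/2}\,g(L). \tag{5.1}
$$
In view of Lemma 2.2, we must show that $\max_Lg(L)\to\nu_d$. We will find a semicircular matrix $W$ such that $(W-t)_+$ is almost a moment matrix and $(t-W)_+$ is almost a dual certificate. Lemma 5.2 prepares the scalar function, and Lemma 5.3 constructs $W$.

**Lemma 5.2.** *For each $\varepsilon>0$ there is a polynomial*
$$
P=p_0+\beta z+\beta\sum_{j\ge2}\varphi_jU_j
$$
*such that $|P(z)-(z-t)_+|\le\varepsilon$ on $[-2,2]$ and*
$$
(N-1)\sum_{j\ge2}j\varphi_j^2\le1. \tag{5.2}
$$
*Put $a=\big(1-(N-1)\sum_{j\ge2}\varphi_j^2\big)^{1/2}$. Then $a\ge2^{-1/2}$, and as $\varepsilon\to0$,*
$$
\frac{\beta a}{p_0}\to\nu_d,\qquad \frac{p_0+t}{(1-\beta)a}\to\nu_d. \tag{5.3}
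$$

*Proof.* Integrate from $-2$ the Bernstein polynomials of the indicator function of $(t,2]$ on $[-2,2]$. This gives polynomials with derivative in $[0,1]$ that converge uniformly to $(z-t)_+$. Their $U_1$-coefficients tend to $\mathbb E\,z(z-t)_+=\beta\in(0,1)$. A convex combination with $0$ or $z$, with weight tending to zero, makes this coefficient exactly $\beta$. Let $P$ be such a polynomial.

Let $z'$ be an independent copy of $z$. The divided difference $\Delta=(P(z)-P(z'))/(z-z')$ lies in $[0,1]$. The identity
$$
\frac{U_j(z)-U_j(z')}{z-z'}=\sum_{i=0}^{j-1}U_i(z)U_{j-1-i}(z')
$$
gives $\mathbb E\Delta=\beta$ and $\mathbb E\Delta^2=\beta^2\big(1+\sum_{j\ge2}j\varphi_j^2\big)$. Since $\Delta^2\le\Delta$ and $\beta/(1-\beta)=N-1$, we obtain (5.2). It follows that $a^2\ge1/2$.

As $\varepsilon\to0$, we have $p_0\to m_+$ and $p_0+t\to m_-$. Also $P-z+t$ tends uniformly to $(t-z)_+$, so $\mathbb E\,P(P-z+t)\to0$. By orthonormality,
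$$
\mathbb E\,P(P-z+t)=p_0(p_0+t)-\beta(1-\beta)+\beta^2\sum_{j\ge2}\varphi_j^2=p_0(p_0+t)-\beta(1-\beta)a^2 .
$$
Thus $a^2\to m_+m_-/(\beta(1-\beta))$, which gives both limits in (5.3). ∎

**Lemma 5.3.** *Let $\varepsilon$, $P$ and $a$ be as in Lemma 5.2. There are a unit vector $Z\in\mathcal E$ and $H$-invariant combinations $T,R$ of diagrams, all independent of $q$, such that*
$$
\mathcal PT=T,\qquad \mathcal PR=-(1-\beta)aG,\qquad \langle[G],[T]\rangle/n_0=a+o(1),
$$
*and such that, w.h.p., the matrix $W=[Z]$ satisfies*
$$
\big\|p_0\Pi+\beta[T]-(W-t)_+\big\|_{\rm op}\le4\varepsilon, \tag{5.4}
$$
$$
\big\|(p_0+t)\Pi+[R]-(t-W)_+\big\|_{\rm op}\le4\varepsilon. \tag{5.5}
$$

*Proof.* For $E\in\mathcal E$, write $\Phi(E)=\sum_{j\ge2}\varphi_jE^{\circ j}$. Define
$$
Z_0=G,\qquad Z_{k+1}=aG+\Phi(Z_k)^\times .
$$
By Lemma 3.2 and the choice of $a$, every $Z_k$ is a unit vector in $\mathcal E$. The same lemma shows that the overlaps $s_k=\langle Z_k,Z_{k+1}\rangle$ satisfy $s_0=a$ and $s_{k+1}=h(s_k)$, where
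$$
h(s)=a^2+(N-1)\sum_{j\ge2}\varphi_j^2s^j .
$$
We have $h(1)=1$, and $h'(1)\le1$ by (5.2). On $[0,1]$, the function $h$ is either identically $1$ or strictly convex. Hence $s<h(s)\le1$ for $0\le s<1$, and $s_k\to1$.

Choose $k$ with $\|Z_{k+1}-Z_k\|\le\varepsilon$. Put $Z=Z_k$, $Z'=Z_{k+1}$ and $\Phi=\Phi(Z)$, and set
$$
T=Z'+\Phi,\qquad R=\beta\Phi-(1-\beta)Z'.
$$
Then $T=aG+N\mathcal P\Phi$, so $\mathcal PT=T$. Moreover,
$$
\mathcal PR=\big(\beta-(1-\beta)(N-1)\big)\mathcal P\Phi-(1-\beta)aG=-(1-\beta)aG .
$$
The tensor $[G]$ is fully symmetric, so $\langle[G],[\Phi]\rangle=\langle[G],[\Phi^\times]\rangle/(N-1)$. Proposition 4.3(3) and $\langle G,\Phi^\times\rangle=0$ now give $\langle[G],[T]\rangle/n_0=a+o(1)$.

By Proposition 4.3(2), up to errors $o(1)$ in operator norm,
$$
\begin{aligned}
p_0\Pi+\beta[T]&=P(W)+\beta[Z'-Z],\\
(p_0+t)\Pi+[R]&=P(W)-W+t\Pi-(1-\beta)[Z'-Z].
\end{aligned}
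$$
By Proposition 4.3(1), $\|W\|_{\rm op}\le2+o(1)$ and $\|[Z'-Z]\|_{\rm op}\le2\varepsilon+o(1)$. The first bound gives $\|P(W)-(W-t)_+\|_{\rm op}\le\varepsilon+o(1)$. Inequalities (5.4) and (5.5) follow. ∎

*Proof of Theorem 5.1.* Fix $\varepsilon$ small enough that $p_0$ and $p_0+t$ are positive, and work on the event of Lemma 5.3.

*Upper bound.* Let $L$ be feasible for the sphere and put $X=X(L)$. Since $\mathcal PX=X$, we have $\langle[R],X\rangle=-(1-\beta)a\,g(L)$. Taking the inner product with $X$ in (5.5) gives
$$
0\le\langle(t-W)_+,X\rangle\le p_0+t+4\varepsilon-(1-\beta)a\,g(L). \tag{5.6}
$$
Thus $g(L)\le(p_0+t+4\varepsilon)/((1-\beta)a)$.

*Lower bound.* Define $L_\varepsilon$ on square-free monomials as follows. Put $L_\varepsilon(1)=1$, and $L_\varepsilon(x^I)=0$ for $0<|I|<2d$. For $|I|=2d$, put
$$
L_\varepsilon(x^I)=\frac{d!}{q^d}\cdot\frac{\beta\,[T]_\alpha}{p_0+4\varepsilon},
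$$
where $\alpha$ is any ordering of $I$. This is well defined because $\mathcal PT=T$. Extend $L_\varepsilon$ by the relations $x_i^2=1/q$.

In the basis of square-free monomials of degree at most $d$, the moment matrix is block diagonal by degree. The blocks of degree less than $d$ are positive multiples of the identity.

To describe the last block, use the orthonormal basis of the range of $\Pi$ formed by the vectors $(d!)^{-1/2}\sum e_{\mathbf i}$, where $\mathbf i$ runs over the orderings of a $d$-subset. In this basis the block of degree $d$ equals $\Pi X(L_\varepsilon)\Pi/d!$, and (5.4) gives
$$
\Pi X(L_\varepsilon)\Pi=\frac{d!}{q^d}\cdot\frac{(p_0+4\varepsilon)\Pi+\beta[T]}{p_0+4\varepsilon}\ \succeq\ \frac{d!}{q^d}\cdot\frac{(W-t)_+}{p_0+4\varepsilon}\ \succeq\ 0. \tag{5.7}
$$
So $L_\varepsilon$ is feasible for the cube, and hence for the sphere. Its value is
$$
g(L_\varepsilon)=\frac{d!}{q^d}\cdot\frac{\beta\langle[G],[T]\rangle}{p_0+4\varepsilon}=\frac{\beta a}{p_0+4\varepsilon}+o(1).
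$$
By (5.3), both bounds tend to $\nu_d$ as $\varepsilon\to0$. ∎

**Remark 5.4.** The largest eigenvalue of $[G]$ gives the upper bound $2$ for $\max g$. Perturbing the uniform measure by a multiple of $[G]$ gives the lower bound $1/2$. The true value $\nu_2\approx0.876$ is neither of these.

As $d\to\infty$, we have $t\to-2$ and $m_+\to2$, while $1/N=-\mathbb E\,z(t-z)_+$ lies between $|t|m_-$ and $2m_-$. Hence $\nu_d\to1/2$. In high degree, the relaxation therefore improves on this eigenvalue bound by a factor tending to $4$.

## 6. The rank of near-optimal solutions

For feasible $L$, let $\operatorname{tail}_p(L)$ be the sum of the eigenvalues of $X(L)$ other than the $p$ largest. It lies in $[0,1]$, and it vanishes if $\operatorname{rank}M(L)\le p$.

### 6.1. Low rank loses almost all of the value

**Theorem 6.1.** *Fix $d\ge2$ and let $K$ be the sphere or the cube. W.h.p., for all feasible $L$ and all $1\le p\le n$,*
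$$
|L(f)|\le Cq^{d/2}\left[\Big(\frac pn+\frac1q\Big)^{1/4}+\operatorname{tail}_p(L)\right].
$$

*Proof.* Take $q$ large enough that $n\le q^d$, and fix $p$. For each $L$, choose the $p$ largest eigenvalues $\lambda_i$ of $X(L)$ and corresponding orthonormal eigenvectors $w_i$. Put
$$
X_p(L)=\sum_{i\le p}\lambda_iw_iw_i^\top,\qquad A(L)=[\lambda_1w_1,\dots,\lambda_pw_p].
$$
Then $X_p=(AA^\top)^{1/2}$.

The tensor $q^{d/2}[G]$ is a constant multiple of an orthogonal projection of $\Gamma$. By (2.1), the increments of the Gaussian process $L\mapsto q^{d/2}\langle[G],X_p(L)\rangle$ therefore have standard deviation at most $C\|A(L)-A(L')\|$. With $\gamma_i$ as in Lemma 2.1, the Sudakov–Fernique inequality gives
$$
\mathbb E\sup_L\,q^{d/2}\langle[G],X_p(L)\rangle\le C\,\mathbb E\sup_L\sum_{i\le p}\lambda_i\langle w_i,\gamma_i\rangle .
$$
Since $\sum_i\lambda_i\le1$ and $\lambda_iw_iw_i^\top\preceq X(L)$,
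$$
\sum_{i\le p}\lambda_i\langle w_i,\gamma_i\rangle\le\Big(\sum_{i\le p}\lambda_i\langle w_i,\gamma_i\rangle^2\Big)^{1/2}\le\Big(\sum_{i\le p}\gamma_i^\top X(L)\gamma_i\Big)^{1/2}.
$$
By Lemma 2.1, the expected supremum is at most $C(p+q)^{1/4}q^{d/4}$.

The supremum is $C$-Lipschitz in $\Gamma$, because $\|X_p\|\le1$. Gaussian concentration and a union bound over $p$ and both signs show that, w.h.p.,
$$
|\langle[G],X_p(L)\rangle|\le C(p+q)^{1/4}q^{-d/4}\le C\Big(\frac pn+\frac1q\Big)^{1/4}
$$
for all $L$ and $p$. Also $\|[G]\|_{\rm op}\le3$ w.h.p., so
$$
|\langle[G],X(L)-X_p(L)\rangle|\le3\operatorname{tail}_p(L).
$$
Combine these two bounds with (5.1) and Lemma 2.2. ∎

Theorems 5.1 and 6.1 immediately give the following.

**Corollary 6.2.** *There is $c>0$, depending only on $d$, such that for each fixed $\eta\in(0,1]$, w.h.p. every feasible $L$ with $L(f)\le\eta\rho$ satisfies*
$$
\operatorname{tail}_{\lceil c\eta^4n\rceil}(L)\ge c\eta,\qquad\text{and hence}\qquad \operatorname{rank}M(L)\ge c\eta^4n .
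$$
*In particular, w.h.p. every optimal solution of* (MOM) *has rank $\Theta(n)$.*

Thus, with factorization size $p=o(n)$, even a global minimizer of the Burer–Monteiro problem attains only a vanishing fraction of $\rho$.

### 6.2. The largest numerical rank

**Theorem 6.3.** *Fix $d\ge2$, let $K$ be the sphere or the cube, and let $0<\eta<\theta_d$.*

1. *There is $\delta>0$ such that, w.h.p., every feasible $L$ with $L(f)\le(1-\delta)\rho$ satisfies*
$$
\operatorname{tail}_{\lceil(\theta_d+\eta)n\rceil}(L)\le\eta .
$$
2. *There is $c_\eta>0$ such that, for every fixed $\delta>0$, w.h.p. some feasible $L$ with $L(f)\le(1-\delta)\rho$ satisfies*
$$
\operatorname{tail}_{\lfloor(\theta_d-\eta)n\rfloor}(L)\ge c_\eta .
$$

*Proof.* Choose $s>0$ such that $\mathbb P(|z-t|\le s)<\eta/2$.

(1) By Theorem 5.1, (5.1) and Lemma 2.2, the assumption on $L$ gives $g(L)\ge(1-\delta)\nu_d-o(1)$, uniformly in $L$. By (5.3), we can choose $\varepsilon$ and $\delta$ so small that the right side of (5.6) is at most $s\eta$ w.h.p. Then $X(L)$ has trace at most $\eta$ on the span of the eigenvectors of $W$ with eigenvalue at most $t-s$.

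By Proposition 4.3(2), this span has dimension at least $(1-\theta_d-\eta)n$ w.h.p. The matrix $X(L)$ is supported on the space of symmetric tensors, which contains the span and has dimension at most $n$. So $X(L)$ has trace at least $1-\eta$ on a subspace of dimension at most $(\theta_d+\eta)n$. Ky Fan's maximum principle gives the claim.

(2) For small $\varepsilon$, the functional $L_\varepsilon$ satisfies $L_\varepsilon(f)\le(1-\delta)\rho$ w.h.p., and $p_0+4\varepsilon\le3$. W.h.p., $W$ has at least $(\theta_d-\eta/2)n$ eigenvalues above $t+s$. By (5.7) and interlacing, $X(L_\varepsilon)$ has at least as many eigenvalues above $s/(4n)$. The claim follows with $c_\eta=s\eta/8$. ∎

**Remark 6.4.** These results do not conflict with the rank-one solutions observed in [26, 27]. At $q=60$ the leading term $\kappa_2q$ is about $3.1$, whereas the gradient of $f$ at the origin already has norm about $\sqrt{60}\approx7.7$. This suggests that the tested sizes lie well before the asymptotic regime. We prove nothing about those sizes.

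## 7. Conclusions

For Gaussian objectives of degree $2d\ge4$ on the sphere or the cube, we have found the limiting value of the order-$d$ moment relaxation. We have also shown that approximating it within any constant factor requires rank proportional to the matrix size. For these problems, the low rank seen in computations does not persist as the dimension grows.

Three questions remain.

1. We expect the optimal solution itself to have rank $(\theta_d+o(1))n$. We have proved only a lower bound $cn$, together with the statements on numerical rank in Theorem 6.3.
2. The best value attainable at rank $p=o(n)$ is not determined. On the sphere, applying Theorem 5.1 to about $p^{1/d}$ of the variables attains a fraction of order $(p/n)^{1/2}$ for large $p$. Theorem 6.1 gives the upper bound $O((p/n)^{1/4})$ for $p\ge n/q$.
3. Our results concern the lowest relaxation order for a given degree. They do not cover higher orders, such as the second-order relaxations of binary quadratic programs in [26].

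## References

[1] K. Ahn, D. Medarametla and A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.

[2] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Comm. Math. Phys. 81 (1981).

[3] G. Aubrun, *Partial transposition of random states and non-centered semicircular distributions*, Random Matrices Theory Appl. 1 (2012).

[4] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. 234 (2023).

[5] A. S. Bandeira and D. Kunisky, *A Gramian description of the degree 4 generalized elliptope*, arXiv:1812.11583.

[6] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, STOC 2025.

[7] V. Bhattiprolu, V. Guruswami and E. Lee, *Sum-of-squares certificates for maxima of random tensors on the sphere*, APPROX/RANDOM 2017.

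[8] G. Blekherman, *There are significantly more nonnegative polynomials than sums of squares*, Israel J. Math. 153 (2006).

[9] G. Blekherman, *Positive Gorenstein ideals*, arXiv:1203.3775.

[10] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014).

[11] N. Boumal, V. Voroninski and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math. 73 (2020).

[12] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program. 95 (2003).

[13] C. De Dominicis and P. C. Martin, *Stationary entropy principle and renormalization in normal and superfluid systems II*, J. Math. Phys. 5 (1964).

[14] S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu, preprint on the sharp threshold for ellipsoid fitting, 2026 (cited from memory).

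[15] L. Ding, H. Lu and J. Yang, *New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming*, arXiv:2505.15775.

[16] S. B. Hopkins, J. Shi and D. Steurer, *Tensor principal component analysis via sum-of-squares proofs*, COLT 2015.

[17] D. Kunisky and A. S. Bandeira, *A tight degree 4 sum-of-squares lower bound for the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1907.11686.

[18] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001).

[19] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access 5 (2017).

[20] A. Maillard and D. Kunisky, *Fitting an ellipsoid to random points: predictions using the replica method*, IEEE Trans. Inform. Theory 70 (2024).

[21] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, COLT 2017.

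[22] S. Mohanty, P. Raghavendra and J. Xu, *Lifting sum-of-squares lower bounds: degree-2 to degree-4*, arXiv:1911.01411.

[23] A. Potechin and J. Xu, preprint on the Lovász theta function of random graphs, 2026 (cited from memory).

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[25] D. V. Voiculescu, K. J. Dykema and A. Nica, *Free Random Variables*, American Mathematical Society, 1992.

[26] J. Wang and L. Hu, *Solving low-rank semidefinite programs via manifold optimization*, arXiv, 2023.

[27] H. Yang, L. Liang, L. Carlone and K.-C. Toh, *An inexact projected gradient method with rounding and lifting by nonlinear programming for solving rank-one semidefinite relaxation of polynomial optimization*, arXiv:2105.14033.
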